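\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Worst-Case Price and Signalling Complexity of Efficient Relay Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user in a cooperative network can decline the help of the relay, which makes its rate increase a non-concave function of relay power. We determine the worst-case signalling cost of this binary choice when one relay divides its power efficiently among $I\ge4$ users whose cooperative rates are smooth and strictly concave. We give an auction that, with truthful responses, finds and certifies the optimum with at most $\binom{I+1}{\lfloor I/2\rfloor+1}$ clearing prices. Amplify-and-forward networks with exponentially many fading states can require exactly this many. Even without fading, a certificate can require $2^{\Omega(I/\log I)}$ prices. For arbitrary distributed mechanisms and $M$ fading states, guaranteeing a loss of at most $\eps$ costs $D\log_2(1/\eps)$ bits to first order as $\eps\to0$, where $D=\Theta(I\min\{M,2^I/\sqrt I\})$. If $\log M=o(I)$, this is asymptotically the cost of sending every rate function to the relay. Without fading, $3I-11\le D\le3I$, whereas $I+1$ would suffice if users could not decline.
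\end{abstract}

\section{Introduction}

Relaying protocols such as amplify-and-forward (AF) \cite{LTW} improve a link at the expense of half of its channel uses. A user therefore gains nothing until the relay gives it enough power, and its gain is concave only beyond that point. With concave utilities, a single price supports the efficient allocation of a resource \cite{Kelly}. Without concavity, pricing can fail \cite{LMS}. In \cite{HHCP}, Huang, Han, Chiang and Poor propose share auctions for relay power that use one price and one bid per user, so that the relay need not collect all channel gains. Their power auction approaches the efficient allocation at low SNR, provided that the best responses are continuous at a threshold price. The efficiency guarantee of the multi-relay extension \cite{HHCP2} is also conditional.

In this paper, we ask whether a better distributed design can remove such conditions and still save signalling. There are two questions: 1) ``How many prices'', i.e., at how many prices must the users be evaluated before the optimum is certified? 2) ``How much feedback'', i.e., can any efficient mechanism, based on prices or not, exchange less information than centralized control?

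The second question belongs to the theory of message spaces \cite{Hurwicz,MR}, from which we take our model of a mechanism and the exchange argument behind our lower bounds. Calsamiglia \cite{Cal} shows that no finite-dimensional message space suffices under general increasing returns, and Nisan and Segal \cite{NS} show that general valuations require a price for every bundle. These results use two agents with rich non-convexities. A relay user has only a single on/off decision. As a result, finitely many numbers suffice, and the issue is how their count grows with the number of users. The same structure appears in production with start-up costs \cite{Scarf}. The prices constructed for that setting in \cite{ONeill} are computed after the optimal on/off decisions are known. Exponential lower bounds are also known for branch-and-bound \cite{Jer} and for first-order oracles in general mixed-integer convex optimization \cite{BJKM}. They do not bound the communication needed for a separable problem with one constraint.

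We answer both questions in the worst case, for one relay and $I\ge4$ users. First, we propose a \emph{chain auction}. With truthful responses, it is exactly efficient for all smooth, strictly concave cooperative rates, and it uses at most
\begin{equation}
N_I=\binom{I+1}{\lfloor I/2\rfloor+1}=\Theta(2^I/\sqrt I)
\end{equation}
clearing prices. This number is exactly optimal, already for AF with sufficiently many fading states. In the original model of \cite{HHCP}, which has no fading, $2^{\Omega(I/\log I)}$ prices can be necessary. Second, we determine up to a constant factor, for every number of fading states, how many real numbers any mechanism must exchange as its guaranteed loss tends to zero. In the model of \cite{HHCP} the answer is within eleven of $3I$, the total number of channel gains. In this sense, guaranteed efficiency requires essentially all the information that the auctions were meant to avoid collecting.

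Section~\ref{sec:model} gives the model and the two measures of signalling. Section~\ref{sec:auction} presents the chain auction, and Section~\ref{sec:limits} the lower bounds. Numerical examples and conclusions follow in Sections~\ref{sec:num} and~\ref{sec:con}. All proofs are in the appendices.

\section{System Model and Network Objectives}\label{sec:model}

\subsection{System Model}

A relay with total power $P$ serves users $\mathcal I=\{1,\dots,I\}$. It chooses an allocation $\boldsymbol p$ with $p_i\ge0$ and $\sum_ip_i\le P$. Let $F_i(p_i)$ be the cooperative rate of user $i$ minus its direct rate. Since the user may transmit directly, its rate increase is
\begin{equation}
\triangle R_i(p_i)=\max\{F_i(p_i),0\}.
\end{equation}
Only user $i$ knows $F_i$. We assume that $F_i$ lies in the class $\cC$ of functions on $[0,P]$ with $F(0)\le0$ and a continuous, positive, strictly decreasing derivative.

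Our main example is AF over $M$ equally likely fading states, where the relay power and the decision to use the relay are the same in all states. The case $M=1$ is the model of \cite{HHCP}. For a given user and state $m$, let $a_m>0$ be the source-destination SNR, $b_m>0$ the source-relay SNR, and $c_m>0$ the relay-destination gain divided by the noise power. Up to a factor common to all users,
\begin{align}
F(p)&=\sum_{m=1}^M\Big[\ln\Big(1+a_m+\frac{b_mc_mp}{1+b_m+c_mp}\Big)\nonumber\\
&\hspace{9em}-2\ln(1+a_m)\Big]\nonumber\\
&=g(p)-r,\qquad g(p)=\sum_{m=1}^M\ln\frac{1+p/u_m}{1+p/v_m},\label{eq:AF}
\end{align}
where $v_m=(1+b_m)/c_m$, $u_m=v_m(1+a_m)/(1+a_m+b_m)$, and $r=\sum_m\ln(1+a_m)$.

Thus $F$ is determined by the \emph{type} $\theta=(\boldsymbol u,\boldsymbol v,r)$, which has
\[
d=2M+1
\]
coordinates. Every type with $0<u_m<v_m$ and $r>0$ occurs: take $a_m=e^{r/M}-1$ and solve for $b_m$ and $c_m$. For $M=1$, the type is equivalent to the user's three channel gains. We denote the class of functions (\ref{eq:AF}) by $\cA_M\subset\cC$. A \emph{network} in a class is a list of $I$ of its members.

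\subsection{Network Objectives: Efficiency and Low Signalling}

An allocation is \emph{efficient} if it attains $V=\max_{\boldsymbol p}\sum_i\triangle R_i(p_i)$. For a \emph{group} $S\subseteq\mathcal I$, let $G(S)=\max_{\boldsymbol p}\sum_{i\in S}F_i(p_i)$. Then $V=\max_SG(S)$, and we call the maximizing groups efficient.

At a price $\pi\ge0$, the \emph{surplus} of user $i$ from using the relay is
\[
\phi_i(\pi)=\max_{0\le p\le P}\,[F_i(p)-\pi p].
\]
The maximizer is its \emph{demand} $x_i(\pi)=-\phi_i'(\pi)$, which is continuous and non-increasing. The user has a \emph{threshold} $\hat\pi_i\ge0$ such that $\phi_i(\pi)>0$ for $\pi<\hat\pi_i$ and $\phi_i(\pi)\le0$ otherwise. For nonempty $S$, the \emph{clearing price} $\pi_S$ is the largest solution of $\sum_{i\in S}x_i(\pi)=P$. Concave duality gives
\begin{equation}
G(S)=\min_{\pi\ge0}\Phi_S(\pi)=\Phi_S(\pi_S),\label{eq:dual}
\end{equation}
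where $\Phi_S(\pi)=\pi P+\sum_{i\in S}\phi_i(\pi)$ is convex in $\pi$. Each price thus bounds the value of every group. These bounds are the cuts of generalized Benders decomposition \cite{Geo}.

\begin{definition}
A set of prices \emph{certifies} a network if, for every nonempty group $S$, it contains a price $\pi$ with $\Phi_S(\pi)\le V$.
\end{definition}

If some price clears the market when users are free to decline the relay, then that price alone certifies the network. A mechanism need not use prices, however, so we also consider a general model.

\begin{definition}
A \emph{mechanism} consists of a finite set of messages, an allocation for each message, and a rule by which each user $i$, knowing only $F_i$, accepts or rejects each message. An \emph{equilibrium} is a message accepted by all users. The mechanism is \emph{$\eps$-efficient} on a class if every network in the class has an equilibrium, and every equilibrium yields a total rate increase of at least $V-\eps$.
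\end{definition}

In an auction, the message lists the quantized prices and bids, and a user accepts if its bid is a best response. In a deterministic protocol with any number of rounds, the message is the transcript, and a user accepts if its own transmissions are those it would have sent. Having one efficient equilibrium among inefficient ones is not enough, since it guarantees nothing about the outcome. We impose no incentive constraints, which only strengthens the lower bounds.

Let $B(\eps)$ be the least possible $\log_2$ of the number of messages of an $\eps$-efficient mechanism. We evaluate it on bounded classes. The class $\cC(L)$ consists of the $F\in\cC$ with $-F(0)\le L$ and $F'(0)\le L$. The class $\cA_M(L)$ consists of the types with all coordinates in $[1/L,L]$. The \emph{signalling dimension} of AF is
\begin{equation}
D(I,M)=\sup_L\ \limsup_{\eps\to0}\frac{B(\eps)\text{ on }\cA_M(L)}{\log_2(1/\eps)},
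\end{equation}
and $D(I,\cC)\ge D(I,M)$ is defined likewise from $\cC(L)$. It counts the real numbers that must be sent at full precision.

Centralized control, in which each user quantizes and reports its type, gives $D(I,M)\le dI$. If users could not decline the relay, then by (\ref{eq:dual}) one price and $I$ powers would suffice, for every $M$.

\section{Chain Auction}\label{sec:auction}

Once the group of relay users is fixed, a power auction solves the remaining concave problem. The difficulty is to choose the group. We divide all groups into chains, and show that only two groups in each chain need to be tried.

A \emph{chain} is a sequence $A_0\subset\dots\subset A_l$ with $A_s=A_{s-1}\cup\{i_s\}$. We use the partition of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk \cite{BTK}. Start with $\emptyset\subset\{1\}$. For $j=2,\dots,I$, replace each chain by
\begin{gather*}
A_0\subset\dots\subset A_l\subset A_l\cup\{j\},\\
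A_0\cup\{j\}\subset\dots\subset A_{l-1}\cup\{j\},
\end{gather*}
omitting the second if $l=0$. By induction, the chains partition the subsets of $\mathcal I$, the sizes in a chain run from $(I-l)/2$ to $(I+l)/2$, and $i_1<\dots<i_l$.

\smallskip
\textbf{\underline{Chain Auction}}
\begin{itemize}
\item \emph{Information}: Users report their thresholds and are numbered so that $\hat\pi_1\ge\dots\ge\hat\pi_I$. Each user reports its demand at these $I$ values.
\item \emph{Candidates}: In each chain, let $t$ be the largest $s\ge1$ with $\sum_{i\in A_s}x_i(\hat\pi_{i_s})<P$, or $t=0$ if there is none. The candidates are $A_t$ (if nonempty) and $A_{t+1}$ (if $t<l$).
\item \emph{Bids}: For each candidate $T$, the members of $T$ bid their demands while the relay adjusts the price to $\pi_T$. They then report $\phi_i(\pi_T)$, which gives $G(T)$.
\item \emph{Allocation}: The members of the best candidate receive their demands. If no candidate has $G(T)>0$, the relay stays silent.
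\end{itemize}

We assume truthful responses and do not design payments. Let
\[
U_I=(I/2+1)N_I+2^I+2I.
\]

\begin{theorem}\label{th:auction}
For every network in $\cC$, the chain auction is efficient. It has at most $N_I$ candidates, and their clearing prices certify the network. On $\cC(L)$, for $0<\eps\le1$,
\[
B(\eps)\le U_I\big[\log_2(1/\eps)+O(\log(I(L+P+2)))\big].
\]
\end{theorem}

The bit count refers to the final message of the auction, and does not include the price adjustments that lead to it.

\section{Limits of Distributed Allocation}\label{sec:limits}

\subsection{Number of Prices}

The chain auction uses exponentially many prices. In general, none of them can be saved.

\begin{theorem}\label{th:prices}
(a) Let $I\ge4$ and $2M\ge\binom{I}{\lfloor I/2\rfloor}$. On a nonempty open set of networks in $\cA_M$, every certifying set has at least $N_I$ prices.

(b) There is an absolute constant $c>0$ such that, for all sufficiently large $I$, every certifying set has at least $2^{cI/\log I}$ prices on a nonempty open set of networks in $\cA_1$.
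\end{theorem}

For part (a), we construct a network in which all groups of the two middle sizes are efficient, each at its own clearing price. In part (b), a user has only three parameters, and a different idea is needed. The loss caused by a small imbalance of demand is quadratic. We offset this loss for many groups at once by encoding the squaring of an integer in the users' channel gains.

\subsection{Arbitrary Mechanisms}

A relay that knows the form (\ref{eq:AF}) can avoid prices altogether by collecting the types. The next result shows that this is asymptotically optimal when $\log M=o(I)$.

\begin{theorem}\label{th:dim}
Let $I\ge4$, $M\ge1$, and $d=2M+1$.

(a) We have
\[
d\,(I-2\log_2d-4)\le D(I,M)\le dI.
\]
Without fading, $3I-11\le D(I,1)\le3I$.

(b) If $2M\ge\binom{I}{\lfloor I/2\rfloor}$, then
\[
(\lfloor I/2\rfloor-1)N_I\le D(I,M)\le D(I,\cC)\le U_I.
\]
Both dimensions are therefore $(1+O(I^{-1/2}))\,IN_I/2$.

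(c) With absolute implied constants,
\[
D(I,M)=\Theta\big(I\min\{M,\,2^I/\sqrt I\}\big).
\]
\end{theorem}

Thus the better of centralized control and the chain auction is always optimal up to a constant factor. In the model of \cite{HHCP}, one price and one bid per user, each of $\log_2(1/\eps)+O(1)$ bits, cannot guarantee a vanishing loss $\eps$ once $I\ge7$. Two bids per user fail once $I\ge13$. This holds for all allocation and payment rules.

The constructions behind Theorems~\ref{th:prices} and~\ref{th:dim} allow every ratio $v_m/u_m$ to be close to one, which makes the direct and relayed SNRs arbitrarily small. Low SNR alone therefore does not help.

\subsection{Finite Precision}

Theorem~\ref{th:dim} lets $\eps\to0$ with $I$ and $M$ fixed. For general concave cooperative rates, the full exponential cost already appears at $O(I\log I)$ bits of accuracy.

\begin{theorem}\label{th:finite}
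There is an absolute constant $C$ such that, on $\cC(2)$ with $I\ge4$ and $P=\lfloor I/2\rfloor$,
\[
B(\eps)=\Theta\big(\sqrt I\,2^I\log(1/\eps)\big)
\]
uniformly for $0<\eps\le I^{-CI}$.
\end{theorem}

\section{Numerical Examples}\label{sec:num}

We evaluate the bounds for $I=20$ users, the size of the larger networks simulated in \cite{HHCP}. The power auction exchanges $21$ numbers, one of which is a price. In the worst case, a certificate needs $N_{20}=352{,}716$ prices. The signalling dimension is bounded as follows.

\begin{center}
\begin{tabular}{r|r|r}
Fading states $M$ & Lower bound & Upper bound\\\hline
$1$ & $49$ & $60$\\
$4$ & $156$ & $180$\\
$16$ & $580$ & $660$\\
$\ge92{,}378$ & $3{,}174{,}444$ & $4{,}928{,}492$
\end{tabular}
\end{center}

The first three lower bounds come from (\ref{eq:master}) in Appendix~\ref{app:dim}, with $(m,k)=(4,1)$, $(5,3)$ and $(9,7)$. In each of these cases, no efficient mechanism saves even one fifth of the feedback of centralized control. The last row is Theorem~\ref{th:dim}(b).

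\section{Conclusions}\label{sec:con}

The option to decline the relay raises the worst-case number of prices from one to exactly $N_I$. For AF with a fixed number of fading states, it also forces every mechanism with vanishing loss to exchange as many numbers as full channel feedback, up to an additive constant. These results concern networks in which several groups are nearly tied, and are consistent with the good average performance reported in \cite{HHCP}. They show that such performance cannot be turned into a guarantee of efficiency at low signalling cost. Without fading, the worst-case number of prices lies between $2^{\Omega(I/\log I)}$ and $N_I$, and we leave this gap open.

\appendices

\section{Proof of Theorem~\ref{th:auction}}

Let $k=\lfloor I/2\rfloor$. Each chain contains exactly one group of size $k$, and each chain with $l\ge1$ also contains one of size $k+1$. Hence there are at most $\binom Ik+\binom I{k+1}=N_I$ candidates.

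For a nonempty group $S=A_s$, let $T=T(S)$ be $A_t$ if $s\le t$, and $A_{t+1}$ otherwise. The test defining $t$ is equivalent to $\pi_{A_s}<\hat\pi_{i_s}$, and thresholds do not increase along a chain. If $s<t$, every $i\in T\setminus S$ has $\hat\pi_i\ge\hat\pi_{i_t}>\pi_T$. If $s>t+1$, every $i\in S\setminus T$ has $\hat\pi_i\le\hat\pi_{i_{t+1}}\le\pi_T$. Thus in all cases
\begin{equation}
\phi_i(\pi_T)\ge0\ \text{ on }T\setminus S,\qquad
\phi_i(\pi_T)\le0\ \text{ on }S\setminus T.\label{eq:sign}
\end{equation}
It follows that
\[
G(S)\le\Phi_S(\pi_T)\le\Phi_T(\pi_T)=G(T)\le V.
\]
This proves efficiency and certification.

For the bit count, put $\eta=\eps/(2I(L+P+2))$. A message lists the ranking of the users and the index $t$ of each chain, which takes $O(N_I\log I)$ bits. It also lists the following multiples of $\eta$: an allocation $\boldsymbol p$, numbers $w_i\ge0$, and, for each candidate $T$, a price $\tilde\pi_T$ and numbers $s_{i,T}$ for $i\in T$. All have absolute value at most $(L+P+2)^2$. We allow only messages with
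\[
\tilde\pi_TP+\sum_{i\in T}s_{i,T}\le\sum_iw_i+\eps/2\quad\text{for all }T.
\]
User $i$ accepts if $\triangle R_i(p_i)\ge w_i$, if $\phi_i(\tilde\pi_T)\le s_{i,T}$ for all $T\ni i$, and if its own conditions in (\ref{eq:sign}) hold at $\tilde\pi_T$ within $\eps/(2I)$.

At an equilibrium, every nonempty $S$ has $G(S)\le\Phi_S(\tilde\pi_{T(S)})\le\sum_iw_i+\eps$, so the loss is at most $\eps$. To obtain an equilibrium, round down the auction's prices and powers, then round the resulting rate increases down and the surpluses up. This works because $\triangle R_i$, $\phi_i$ and $\Phi_T$ have Lipschitz constants $L$, $P$ and $IP$.

Finally, a chain has at most two candidates, each of size at most $(I+l)/2$, and the values of $l$ sum to less than $2^I$. The message therefore contains $\sum_T(|T|+1)+2I\le U_I$ numbers. \hfill$\blacksquare$

\section{Networks with Many Efficient Groups}

Call a type \emph{regular} if the $2M$ numbers $u_m,v_m$ are distinct. Let $\psi_h(p)$ be the derivative of $F(p)$ with respect to the type in direction $h\in\mathbb R^d$. The partial derivatives are
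\[
\frac1{p+u_m}-\frac1{u_m},\qquad\frac1{v_m}-\frac1{p+v_m},\qquad-1.
\]
By partial fractions, at a regular type $h\mapsto\psi_h$ is a bijection onto
\begin{equation}
\Big\{Q(p)\Big/\prod_m(p+u_m)(p+v_m):\ \deg Q\le2M\Big\}.\label{eq:space}
\end{equation}
In particular, $\psi_h$ can take arbitrary values at any $d$ distinct positive points.

Suppose that every member $i$ of a group $S$ has positive power $p_i^S=x_i(\pi_S)$. Then $F_i'(p_i^S)=\pi_S$ and $\sum_{i\in S}p_i^S=P$, also when $|S|=1$. Since $F_i''<0$, these equations determine the powers and the price smoothly in terms of the types. Differentiating with respect to the type of $i\in S$ in direction $h$ gives
\begin{equation}
\partial_hG(S)=\psi_h(p_i^S),\quad
\partial_h\pi_S=\frac{1/F_i''}{\sum_{j\in S}1/F_j''}\,\psi_h'(p_i^S).\label{eq:diff}
\end{equation}

We say that a network is \emph{tied on} a family $\cF$ of nonempty groups if its types are regular, its efficient groups are exactly those in $\cF$, and all members of these groups have positive power. It is \emph{separated} if the prices $\pi_S$, $S\in\cF$, are also distinct. In that case the powers $p_i^S$ of any one user are distinct.

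\begin{lemma}\label{lem:tie}
Let $1\le k<m$. Let $\cF$ consist either of all subsets of $\{1,\dots,m\}$ of size $k$, or of all those of sizes $k$ and $k+1$. If each user lies in at most $2M$ groups of $\cF$, then some $m$-user network in $\cA_M$ is tied on $\cF$ and separated.
\end{lemma}

\begin{IEEEproof}
First give all users the same regular type. Then $G(S)=\gamma(|S|)-r|S|$, where $\gamma(j)=jg(P/j)$ and $\gamma(0)=0$. The function $\gamma$ is continuous at zero because $g$ is bounded. Its derivative is $g(p)-pg'(p)$ at $p=P/j$, so it is increasing and strictly concave. For one size, choose $r$ strictly between $\gamma(k+1)-\gamma(k)$ and $\gamma(k)-\gamma(k-1)$. For two sizes, choose $r=\gamma(k+1)-\gamma(k)$. The network is then tied on $\cF$, with $\pi_S=g'(P/|S|)$.

We now perturb users $1,\dots,m$ in turn, keeping the network tied on $\cF$. After step $i$, we require that two groups of $\cF$ with equal prices have the same size and the same intersection with $\{1,\dots,i\}$. This holds for $i=0$, and for $i=m$ it proves the lemma.

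At step $i$, consider the groups of $\cF$ that contain $i$. Two of them with equal prices have the same types apart from user $i$, since the later users are still identical. Their values and prices thus coincide as functions of $\theta_i$. Choose one representative for each price, say $S_1,\dots,S_q$, where $q\le2M$. The powers $p_i^{S_1},\dots,p_i^{S_q}$ are distinct. By (\ref{eq:space}) and (\ref{eq:diff}), the map $\theta_i\mapsto(G(S_1),\dots,G(S_q))$ is a submersion.

Let $h$ correspond to $Q(p)=\prod_{j=1}^q(p-p_i^{S_j})$ in (\ref{eq:space}). It lies in the kernel of the derivative of this map. Hence there is a curve of types with initial velocity $h$ along which all $G(S_j)$ are constant. The zeros of $Q$ are simple, so by (\ref{eq:diff}) every $\pi_{S_j}$ has a nonzero derivative along the curve.

Move a sufficiently small nonzero distance along it. The prices of groups containing $i$ change, the other prices do not, and distinct prices remain distinct. This gives the required property. Regularity, positivity of the powers, and strict inferiority of the groups outside $\cF$ persist by continuity.
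\end{IEEEproof}

The next lemma adds small users who belong to all efficient groups but one.

\begin{lemma}\label{lem:add}
Take a network from Lemma~\ref{lem:tie}. Let $S^*\in\cF$ have the highest price, and let $E=\{m+1,\dots,I\}$. Then some $I$-user network in $\cA_M$ is separated and tied on
\[
\{S^*\}\cup\{S\cup E:\ S\in\cF,\ S\ne S^*\}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $\bar\pi$ strictly between the two highest prices. By (\ref{eq:space}) and (\ref{eq:diff}), the map from the $m$ types to $(G(S))_{S\in\cF}$ is a submersion. It has a continuous local right inverse $\sigma$ on a closed cube centered at $(V,\dots,V)$. Take the cube so small that, throughout its image, the types are regular, the powers are positive, the prices are distinct and on their original sides of $\bar\pi$, and each group outside $\cF$ is strictly worse than each group in $\cF$.

Given $\eta>0$, choose regular $(\boldsymbol u,\boldsymbol v)$ with $\sum_j\ln(v_j/u_j)\le\eta$. Scale both vectors down until $g'(0)>\bar\pi$, and put $r=\max_{0\le p\le P}[g(p)-\bar\pi p]\in(0,\eta]$. Give this type to every $e\in E$. Then $|F_e|\le\eta$ and $x_e(\pi)\le\eta/\pi$. Below $\bar\pi$, both $\phi_e$ and $x_e$ are positive. Above $\bar\pi$, $\phi_e$ is negative.

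Adding any of these users to a group changes its value by at most $I\eta$. For a group in $\cF$, the change in price tends to zero with $\eta$, uniformly over the image of the cube. By (\ref{eq:dual}),
\[
\phi_e(\pi_{T\cup\{e\}})\le G(T\cup\{e\})-G(T)\le\phi_e(\pi_T).
\]
So for small $\eta$, each successive new user strictly lowers the value of $S^*$ and strictly raises that of every other $S\in\cF$. Extensions of groups outside $\cF$ remain inferior. Only the listed groups can be efficient, and they have distinct prices and positive powers.

At the types $\sigma(\boldsymbol y)$, the vector of their values is continuous in $\boldsymbol y$ and within $I\eta$ of $\boldsymbol y$ in each coordinate. For small $\eta$, Brouwer's fixed point theorem gives a $\boldsymbol y$ at which this vector is the center of the cube. The listed groups are then tied.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:prices}}

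Suppose that $\pi^-<\pi<\pi^+$ and
\begin{equation}
\Phi_S(\pi^\pm)>\max\{V,\Phi_S(\pi)\}.\label{eq:trap}
\end{equation}
By convexity, $\Phi_S>V$ outside $(\pi^-,\pi^+)$, so every certifying set meets this interval. Condition (\ref{eq:trap}) persists in nearby networks. It therefore suffices to find one network with many disjoint intervals of this kind. Let $k=\lfloor I/2\rfloor\ge2$.

\emph{Part (a).} Apply Lemma~\ref{lem:tie} with $m=I$ and sizes $k$ and $k+1$. Each user lies in $\binom Ik\le2M$ of these $N_I$ groups. Each group has at least two members, all with positive power. Hence $\Phi_S$ attains its minimum $V$ only at $\pi_S$. Small disjoint intervals around these distinct prices satisfy (\ref{eq:trap}).

\emph{Part (b), Step 1: a linear system for squaring.} For large $n$, we construct integer linear equations in $O(n\log n)$ binary variables. Among the variables are the digits of integers $\xi\in[0,2^n)$ and $\zeta\in[0,4^n)$. Every solution will have $\zeta=\xi^2$, and every value of $\xi$ will occur.

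By Chebyshev's estimates, there are $s=\lceil2n/\log_2n\rceil$ distinct primes $q_j>n$ of size $O(n)$. Their product $N$ is at least $4^n$. Let $E_j\in[0,N)$ be congruent to $1$ modulo $q_j$ and to $0$ modulo the other primes. Introduce nonnegative integers $\xi_1,\dots,\xi_s,\alpha,\beta$, each with $O(\log n)$ binary digits. For each pair of digits $e,e'$ of the same $\xi_j$, introduce bits $f,f'$ and the equation $e+e'=2f+f'$. This forces $f=ee'$, so $\xi_j^2$ equals an integer linear form $Q_j$ in the bits. Finally impose
\[
\xi=\sum_jE_j\xi_j-N\alpha,\qquad\zeta=\sum_jE_jQ_j-N\beta.
\]
There are $O(n+s\log^2n)=O(n\log n)$ variables.

In a solution, $\zeta\equiv\xi_j^2\equiv\xi^2$ modulo each $q_j$. Both $\zeta$ and $\xi^2$ lie in $[0,N)$, so they are equal. Conversely, given $\xi$, take $\xi_j=\xi\bmod q_j$ and $\zeta=\xi^2$. The required $\alpha$ and $\beta$ are nonnegative integers of size $O(sn^2)$, and so fit in their digits.

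\emph{Step 2: additive weights.} We merge the equations as in standard knapsack reductions \cite{Karp}. Let $\rho_1,\rho_2,\dots$ be their residuals, and put
\[
w=\xi+\sum_{j\ge1}H^j\rho_j,\qquad y=\zeta.
\]
For a large enough integer $H$, any nonzero residual forces $|w|\ge2^n$. Thus $y\le w^2$ for all assignments, with equality for $2^n$ distinct integer values of $w$.

Choose $n=\Omega(I/\log I)$ so that there are at most $k$ variables. Let variable $i$ indicate whether user $i$ belongs to $S$. At least $k$ users remain, so every assignment arises from a group of size $k$. Adding a $1/k$ share of the constant term of $w$ to each user's coefficient, we obtain reals $w_i,y_i$ such that $w(S)=\sum_{i\in S}w_i$ and $y(S)=\sum_{i\in S}y_i$ equal $w$ and $y$ on these groups.

\emph{Step 3: channel gains.} Fix $0<u<v$. Put $\pi_0=g'(P/k)$, $\kappa=-1/g''(P/k)$, and $r=g(P/k)-\pi_0P/k>0$. If all users have this type, then $\Phi_S(\pi_0)=\pi_0P$ and $\Phi_S'(\pi_0)=P(1-|S|/k)$. Hence $G(S)<\pi_0P$ whenever $|S|\ne k$, and this persists in nearby networks.

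For small $t>0$, change $u$ and then $r$ for each user so that
\[
x_i(\pi_0)=P/k+tw_i\sqrt{2k\kappa},\qquad\phi_i(\pi_0)=t^2y_i.
\]
This is possible with changes of size $O(t)$, because $\partial^2F/\partial p\,\partial u\ne0$. Then $\phi_i''(\pi_0)=\kappa+O(t)$. Write $\pi=\pi_0+t\mu\sqrt{2/(k\kappa)}$. For $|S|=k$ and bounded $\mu$, Taylor's theorem gives
\begin{multline*}
\Phi_S(\pi)=\pi_0P\\
+t^2\big[(\mu-w(S))^2+y(S)-w(S)^2\big]+O(t^3),
\end{multline*}
where $I$ and the weights are fixed. Taking $\mu=w(S)$ shows that $V\le\pi_0P+O(t^3)$. If $y(S)=w(S)^2$, then for small $t$ condition (\ref{eq:trap}) holds with center $\mu=w(S)$ and endpoints $\mu=w(S)\pm1/3$. This gives $2^n$ disjoint intervals. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:dim}}\label{app:dim}

We write $\boldsymbol\theta$ for a network and $V(\boldsymbol\theta)$ for its optimum. The following is the standard exchange argument \cite{Hurwicz,MR,NS}.

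\begin{lemma}\label{lem:swap}
If $\boldsymbol\theta$ and $\boldsymbol\theta'$ share an equilibrium of an $\eps$-efficient mechanism, then for every $i$,
\[
V(\theta_i';\theta_{-i})+V(\theta_i;\theta'_{-i})\le V(\boldsymbol\theta)+V(\boldsymbol\theta')+2\eps.
\]
\end{lemma}

\begin{IEEEproof}
The message is an equilibrium of all four networks. The total rate increase of its allocation, summed over the two exchanged networks, equals the same sum over the two original networks.
\end{IEEEproof}

\begin{lemma}\label{lem:rank}
Let a network in $\cA_M$ be separated and tied on a family $\cF$ of $K$ groups. Suppose that each user $i$ lies in $n_i<K$ of them, and that every group has a member with $n_i\le d$. Then
\[
D(I,M)\ge\sum_i\min\{n_i,d\}-K+1.
\]
\end{lemma}

\begin{IEEEproof}
Let $J_i:\mathbb R^d\to\mathbb R^K$ be the derivative of $(G(S))_{S\in\cF}$ with respect to $\theta_i$ at the given network. By (\ref{eq:space}) and (\ref{eq:diff}), its rank is $\min\{n_i,d\}$. If $n_i\le d$, its image contains the coordinate vector of each group containing $i$. The images therefore span $\mathbb R^K$.

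Let each $\theta_i$ move only in the directions $(\ker J_i)^\perp$, and by less than $\delta$. On this set of networks, $(G(S))_{S\in\cF}$ is still a submersion for small $\delta$. The subset $Z$ on which all $K$ values are equal is thus a manifold of dimension $\sum_i\min\{n_i,d\}-K+1$. For small $\delta$, their common value on $Z$ is $V$.

Suppose that $\boldsymbol\theta,\boldsymbol\theta'\in Z$ share an equilibrium, and let $h=\theta_i'-\theta_i$. By smoothness, there is a constant $C$ independent of $\delta$ such that
\begin{align*}
V(\theta_i';\theta_{-i})&\ge V(\boldsymbol\theta)+\max_S(J_ih)_S-C\delta\|h\|,\\
V(\theta_i;\theta'_{-i})&\ge V(\boldsymbol\theta')-\min_S(J_ih)_S-C\delta\|h\|.
\end{align*}
Some group omits $i$, so $J_ih$ has a zero coordinate. Lemma~\ref{lem:swap} now gives
\[
\|J_ih\|_\infty\le\max_S(J_ih)_S-\min_S(J_ih)_S\le2\eps+2C\delta\|h\|.
\]
Since $J_i$ is injective on the allowed directions, a small fixed $\delta$ yields $\|h\|\le C'\eps$ for every $i$. The manifold $Z$ contains $\Omega(\eps^{-\dim Z})$ networks, any two of which differ by more than $C'\eps$ in some user's type. They need distinct messages, so $B(\eps)\ge(\dim Z)\log_2(1/\eps)-O(1)$.
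\end{IEEEproof}

Now let $1\le k<m\le I$, $\binom{m-1}{k-1}\le2M$, and $K=\binom mk$. Apply Lemma~\ref{lem:tie} with one size, and then Lemma~\ref{lem:add}. The first $m$ users have $n_i=\binom{m-1}{k-1}<K$, and these numbers sum to $kK$. The remaining users have $n_i=K-1$. Lemma~\ref{lem:rank} gives
\begin{equation}
D(I,M)\ge(k-1)K+1+(I-m)\min\{d,K-1\}.\label{eq:master}
\end{equation}
All upper bounds in the theorem follow from centralized control and Theorem~\ref{th:auction}. It remains to choose the parameters for the lower bounds.

\emph{Part (a).} For $M=1$, the choice $(m,k)=(4,1)$ gives $3I-11$. In general, let $k\ge1$ be the largest integer with $\binom{2k}k\le d$, and let $m$ be the least integer with $\binom mk>d$. Then $m\ge2k+1$, so $\binom{m-1}{k-1}<\binom{m-1}k\le d$, as required. Also $\binom{2k+4}k\ge\binom{2k+2}{k+1}>d$ and $2^k\le d$, so $m\le2\log_2d+4$. If $m\le I$, then (\ref{eq:master}) gives $D(I,M)\ge d(I-m)$. Otherwise the claimed bound is negative.

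\emph{Part (b).} Apply Lemma~\ref{lem:rank} to the network used for Theorem~\ref{th:prices}(a). It has $K=N_I$, $n_i\le2M$, and $\sum_in_i\ge\lfloor I/2\rfloor N_I$.

\emph{Part (c).} Let $m\in[2,I]$ be the largest integer with $\binom m{\lfloor m/2\rfloor}\le2M$, and let $k=\lfloor m/2\rfloor$. These binomial coefficients at most double when $m$ increases by one. Hence $K\ge\min\{M,\binom I{\lfloor I/2\rfloor}\}$, and also $K\ge2$. By (\ref{eq:master}),
\[
D(I,M)\ge(K-1)(I-\lceil m/2\rceil-1)\ge K(I-3)/4.
\]
This completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:finite}}

The upper bound follows from Theorem~\ref{th:auction}. For the lower bound, let $k=P=\lfloor I/2\rfloor$. Fix $F\in\cC(2)$ with $F(p)=2p-p^2/2-1/2$ on $[0,3/2]$. Write $\pi=1+z$. For $|z|\le1/2$, the surplus of $F$ is $\phi=-z+z^2/2$.

We give user $i$ the surplus $\phi_i=\phi+h_i(z)$, where $h_i$ is smooth, is supported in $|z|<1/I$, and satisfies $|h_i''|\le1/2$. The demand $-\phi_i'$ is then continuous, strictly decreasing for $|z|\le1/2$, and unchanged outside the support of $h_i$. Hence $F_i(p)=\min_{\pi\ge0}[\phi_i(\pi)+\pi p]$ lies in $\cC(2)$ and has surplus $\phi_i$. For $|z|\le1/2$,
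\begin{equation}
\Phi_S=k+(k-|S|)z+\tfrac12|S|z^2+\sum_{i\in S}h_i(z).\label{eq:quad}
\end{equation}
If $|S|\ne k$, evaluating at $z=\operatorname{sign}(|S|-k)/I$ gives $G(S)\le k-1/(2I)$.

Fix a smooth function $\chi$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. For a small absolute constant $c\le1/16$, put
\[
\omega_j=(c/I)^{j+1},\qquad z_A=\sum_{j\in A}\omega_j,\qquad\eta=c\,\omega_I^2.
\]
Given numbers $t_{i,S}\in[-\eta,\eta]$ for $|S|=k$ and $i\in S$, define
\begin{align*}
h_i(z)={}&\sum_{A\subseteq\{1,\dots,i-1\}}\chi\Big(\frac{z-z_A}{\omega_{i-1}}\Big)\,k\omega_i\Big(\frac{\omega_i}2-(z-z_A)\Big)\\
&+\sum_{S\ni i,\ |S|=k}t_{i,S}\,\chi\Big(\frac{z-z_S}{\omega_I}\Big).
\end{align*}
Distinct subsets $A,A'$ of $\{1,\dots,j\}$ have $|z_A-z_{A'}|\ge3\omega_j/4$. The terms within each sum therefore have disjoint supports, and
\[
|h_i''|=O(k\omega_i/\omega_{i-1}+\eta/\omega_I^2)=O(c).
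\]
This is at most $1/2$ for small $c$. All supports lie in $|z|<\omega_0<1/I$.

Let $|S|=k$ and $i\in S$. Near $z_S$, only the term with $A=S\cap\{1,\dots,i-1\}$ and the term indexed by $S$ are nonzero, and both cutoffs equal one. Thus $h_i'(z_S)=-k\omega_i$ and
\[
h_i(z_S)=t_{i,S}-k\omega_i\Big(\frac{\omega_i}2+\sum_{j\in S,\,j>i}\omega_j\Big).
\]
Summed over $i\in S$, these give $-kz_S$ and $\sum_it_{i,S}-kz_S^2/2$. By (\ref{eq:quad}), the convex function $\Phi_S$ is stationary at $z_S$, and
\[
G(S)=k+\sum_{i\in S}t_{i,S}.
\]

For each $S$, let its first $k-1$ members choose $t_{i,S}$ freely among the multiples of $3\eps$ in $[0,\eta/k]$, and let its last member make the sum zero. All resulting networks have $V=k$. Any two of them differ by at least $3\eps$ in some $t_{i,S}$. Exchange user $i$ between the two. One exchanged network has $V\ge k+3\eps$. The other has $V\ge k$, through a group of size $k$ that omits $i$. By Lemma~\ref{lem:swap}, the two networks share no equilibrium. Therefore
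\[
B(\eps)\ge(k-1)\binom Ik\log_2\frac{\eta}{3k\eps}.
\]
If $\eps\le(\eta/(3k))^2=I^{-O(I)}$, the logarithm is at least $\frac12\log_2(1/\eps)$. Since $(k-1)\binom Ik=\Theta(\sqrt I\,2^I)$, the theorem follows. \hfill$\blacksquare$

\end{document}
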